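# Tight Bounds on the Minimal Dimension for Centroid Retrieval in Arbitrary Normed Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the dimension needed for retrieval with mean-pooled queries when the scoring norm may be chosen freely. There are $m$ elements, and every set of at most $k$ of them must consist of the points nearest to its own centroid. For all $3\le k\le m$, the least dimension in which some norm permits this is
$$\Theta\left(\frac{k\log(em/k)}{\log k}\right).$$
The lower bound holds for every norm and assumes neither a margin nor bounded precision. The upper bound beats the compressed sensing rate by a factor of $\log k$ and has a score gap of optimal order. We also show that inner product, cosine similarity, and $\ell_p$ distance with $2\le p<\infty$ need dimension $\Omega(\min\{m,k^2\log m/\log k\})$. Hence the logarithm in the known $O(k^2\log m)$ bound is unavoidable for averaging in any norm, while the second factor of $k$ is due to the scoring function.

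## 1 Introduction

An embedding-based retrieval system stores vectors $x_1,\dots,x_m\in\mathbb R^d$ and ranks them by their scores against a query vector. Wang et al. [2026] define the Minimal Embeddable Dimension (MED) as the least $d$ in which every set $S$ of at most $k$ elements can be ranked first. They show that it is $\Theta(k)$ for inner product, cosine similarity, and Euclidean distance. That bound uses a separately chosen vector for each query.

They therefore also introduce the **centroid setting**, in which the query for $S$ is the average of its members. For the resulting dimension, MED-C, they prove an upper bound of $O(k^2\log m)$ and a lower bound of $\Omega(k)$. They leave open whether $O(k\log m)$ can be reached by comparing scores alone.

There are two possible sources of this extra cost: averaging itself, and the three scoring functions. We separate them by asking:

> If the **norm** used for scoring may be chosen together with the embeddings, what is the **minimal** dimension in which every set of at most $k$ elements is retrieved by its **centroid**?

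We denote this dimension by $\mathrm{MED\text{-}C}^*(m,k)$.

Table 1: Dimensions for $3\le k\le m$. The first row was previously known to lie between $\Omega(k)$ and $O(k^2\log m)$ in the centroid setting.

| Scoring function | Free queries | Centroid queries (this paper) |
|---|---|---|
| Inner product, cosine, $\ell_2$ | $\Theta(k)$ | $\Omega(\min\{m,\,k^2\log m/\log k\})$, tight for $m\le k^{O(1)}$ |
| $\ell_p$ or Schatten-$p$, $2\le p<\infty$ | | $\Omega_p(\min\{m,\,k^2\log m/\log k\})$ |
| Best norm | at most $4$ | $\Theta(k\log(em/k)/\log k)$ |

Several earlier results are close to this question. Following Weller et al. [2025], Bangachev et al. [2026] show that inner-product retrieval with free queries and a margin of optimal order needs dimension $\Theta(k\log(m/k))$. Their packing argument requires a margin, which MED-C does not provide. Garg et al. [2026] prove an $\Omega(k^2\log(m/k)/\log k)$ bound for reading sparse features with linear probes. Our Section 4 adapts their use of the rank theorem of Alon [2003].

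For $k=2$ and Euclidean distance, the centroid condition says that all angles are acute. The dimension is then $\log_2m+O(1)$ [Danzer & Grünbaum, 1962; Gerencsér & Harangi, 2019]. Finally, $k\log(em/k)/\log k$ is the rate of coin weighing [Erdős & Rényi, 1963; Grebinski & Kucherov, 2000], where a set is recovered from integer sums by an unrestricted decoder.

**Theoretical Contribution.** Our main result is that centroid retrieval has exactly the coin-weighing rate.

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that, for all $3\le k\le m$,*
$$c\,\frac{k\log(em/k)}{\log k}\le \mathrm{MED\text{-}C}^*(m,k)\le C\,\frac{k\log(em/k)}{\log k}.$$

Neither inequality follows from coin weighing. Our coordinates are real, so a single coordinate can already make all subset sums distinct. Our decoder, on the other hand, is restricted to sorting distances in one norm.

**Proof Ideas.** In low dimension, many subset sums nearly coincide. We use these coincidences to build queries that exclude an element, but whose centroids look as if that element had been counted twice. Convexity of the norm shows that such queries cannot all be answered correctly. For the upper bound, we take Gaussian embeddings and build a norm whose unit sphere bends enough to cancel the interference between the members of a query.

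Section 2 gives the definitions and two simple constructions. Section 3 proves Theorem 1.1, and Section 4 treats the standard scoring functions. Section 5 states the limitations and open questions.

## 2 Minimal Embeddable Dimension over All Norms

Logarithms are natural. We write $\|\cdot\|$ for a general norm and $\|\cdot\|_2$ for the Euclidean norm. Let $\mathcal C_k=\{S\subseteq[m]:1\le|S|\le k\}$. For a set $S$, put
$$y_S=\sum_{i\in S}x_i,\qquad c_S=y_S/|S|.$$
We identify an element with its vector when convenient.

### 2.1 $k$-centroid shattering

**Definition 2.1** (Wang et al. [2026]). The points $x_1,\dots,x_m$ are *$k$-centroid shattered* by a scoring function $s$ if $s(x_i,c_S)>s(x_j,c_S)$ whenever $S\in\mathcal C_k$, $i\in S$ and $j\notin S$. The least dimension containing such points is $\mathrm{MED\text{-}C}(m,k;s)$.

For $s(x,w)=-\|x-w\|$, the condition reads
$$\big\|y_S-|S|x_i\big\|<\big\|y_S-|S|x_j\big\|\qquad(S\in\mathcal C_k,\ i\in S,\ j\notin S).\tag{1}$$

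**Definition 2.2.** $\mathrm{MED\text{-}C}^*(m,k)$ is the least $d$ for which some norm on $\mathbb R^d$ and some $m$ points satisfy (1).

### 2.2 Two general constructions

With free queries, a suitable norm makes the problem trivial. The following is a version of the fact that translates of a convex body can have infinite VC dimension [Naszódi & Taschuk, 2010].

**Proposition 2.3.** *For every $m$, some norm on $\mathbb R^4$ retrieves all subsets of $m$ points with freely chosen queries.*

*Proof.* Choose distinct unit vectors $a_i$ and distinct unit vectors $b_S$ in the open positive quadrant of $\mathbb R^2$. Put $x_i=(a_i,0)$ and $w_S=(0,b_S)$. The vectors $\pm(x_i-w_S)$ are distinct points on the sphere of radius $\sqrt2$.

Take as unit ball the convex hull of the Euclidean unit ball and those vectors with $i\in S$. This hull contains no other point of the sphere. Thus $\|x_i-w_S\|\le1$ exactly when $i\in S$. $\square$

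Consequently, the lower bound in Theorem 1.1 cannot be inherited from free queries. In the other direction, compressed sensing gives a first upper bound.

**Proposition 2.4.** *In dimension $O(k\log(em/k))$ there are a norm and $m$ points of diameter $2$ such that, for every $S\in\mathcal C_k$, the distance $\|c_S-x_i\|$ equals $2-2/|S|$ for $i\in S$ and equals $2$ for $i\notin S$.*

*Proof.* There is a matrix $X$ with $m$ columns and $O(k\log(em/k))$ rows such that every $(k+1)$-sparse vector has the least $\ell_1$ norm among vectors with the same image [Candès & Tao, 2005; Donoho, 2006]. We may assume that $X$ has full row rank.

Let the $x_i$ be its columns, and put $\|v\|=\min\{\|z\|_1:Xz=v\}$. Then $\|c_S-x_i\|=\|\mathbf 1_S/|S|-e_i\|_1$, which has the stated values. $\square$

Exact $\ell_1$ recovery needs this many rows [Linial & Novik, 2006], so saving the last factor of $\log k$ requires a different norm.

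## 3 Tight Bounds for MED-C* and Discussion

### 3.1 A lower bound for every norm

Suppose that (1) holds in $\mathbb R^d$ with $k\ge3$. Singleton queries show that the points are distinct. Scale them to have diameter $1$.

**Lemma 3.1.** *There is a subset $X'$ of at least $m/2$ points whose pairwise distances exceed $1/10$. In particular, $m\le2\cdot21^d$.*

*Proof.* Suppose that two other points $x_b,x_c$ lie within $1/10$ of $x_a$. Translate so that $x_a=0$. Some point $x_z$ has norm $R\ge1/2$. Applying (1) to $S=\{a,b,z\}$, with $z$ inside and $c$ outside, gives
$$2R-\tfrac1{10}\le\|x_b-2x_z\|<\|x_b+x_z-3x_c\|\le R+\tfrac4{10}.$$
This contradicts $R\ge1/2$.

The pairs at distance at most $1/10$ therefore form a matching. Delete one point from each pair. The balls of radius $1/20$ about the remaining points are disjoint and lie in a ball of radius $21/20$. Comparing volumes gives $m/2\le 21^d$. $\square$

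The next lemma finds many elements whose contribution to a sum can be imitated, in two disjoint ways, by other elements.

**Lemma 3.2.** *Let $n=\lfloor|X'|/4\rfloor$, let $t\le n$ be a positive multiple of $8$, and let $\eta>0$. Suppose that*
$$(1+4t/\eta)^d\,(t/n)^{t/8}\le1/8.\tag{2}$$
*Then there are disjoint sets $P_1,P_2,Z\subseteq X'$ with $|Z|\ge n$, and $(t-1)$-sets $B_1,B_2\subseteq X'$, with the following property. For every $u\in Z$ and $h\in\{1,2\}$, some $t$-set $A_{h,u}\subseteq P_h$ satisfies*
$$\|y_{A_{h,u}}-y_{B_h}-u\|\le\eta.$$

*Proof.* All sums of $t$ points lie in one ball of radius $t$. Cover it by at most $(1+4t/\eta)^d$ balls of radius $\eta/2$, and colour each $t$-set by a ball containing its sum. Sets of the same colour have sums within distance $\eta$.

Fix $W\subseteq X'$ of size $n+1$. For $u\in S\subseteq W$ with $|S|=t$, call $(S,u)$ *frozen in $W$* if every $t$-subset of $W$ with the colour of $S$ contains $u$.

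Consider the colour classes of $t$-subsets of $W$. A class whose members have at least $t/8$ common elements contains at most a fraction $(t/n)^{t/8}$ of all these subsets. By (2), such classes together contain at most a fraction $1/8$. For any other set $S$, fewer than $1/8$ of its elements give frozen pairs. Hence at most $1/4$ of all pairs $(S,u)$ are frozen in $W$.

Now choose, uniformly at random, disjoint $n$-sets $P_1,P_2\subseteq X'$, subsets $B_h\subseteq P_h$ of size $t-1$, and a point $u\in X'\setminus(P_1\cup P_2)$. By symmetry, given $W=P_h\cup\{u\}$, the pair $(B_h\cup\{u\},u)$ is uniform among the pairs in $W$. With probability at least $1/2$, it is therefore unfrozen for both values of $h$.

Fix $P_1,P_2,B_1,B_2$ for which this holds for at least half of the choices of $u$. Let $Z$ consist of those choices, so that $|Z|\ge(|X'|-2n)/2\ge n$. For $u\in Z$, some $t$-subset of $P_h\cup\{u\}$ avoids $u$ and has the colour of $B_h\cup\{u\}$. Take it as $A_{h,u}$. $\square$

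**Lemma 3.3.** *If $82t\le\min\{k,n\}$ and $\eta=1/160$, then the conclusion of Lemma 3.2 is impossible.*

*Proof.* Put $p=y_{B_1}+y_{B_2}$, $b=2t-2$ and $N=80t$. Let $z_0,\dots,z_N$ be a uniformly random sequence of distinct points of $Z$. For $1\le\ell\le N$, define
$$\Phi_\ell=\mathbb E\,\big\|p+z_1+\dots+z_\ell-(b+\ell)z_0\big\|.$$
The vector defining $\Phi_1$ is a sum of $b+1$ differences of points. Hence $\Phi_1<2t$.

Given $z_1,\dots,z_N$, there are at least two choices for $z_0$. Any two of them produce vectors at distance more than $(b+N)/10$. The triangle inequality gives
$$\Phi_N\ge(b+N)/20\ge4t.\tag{3}$$

We show that (1) prevents this growth. Let $1\le\ell<N$. Take distinct points $u,z,v_1,\dots,v_{\ell-1}\in Z$, and write $V=v_1+\dots+v_{\ell-1}$. The set
$$Q=A_{1,u}\cup A_{2,u}\cup\{z,v_1,\dots,v_{\ell-1}\}$$
has $b+\ell+2\le k$ elements, and its sum is within $2\eta$ of $p+V+2u+z$. It contains $z$ and does not contain $u$. By (1),
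$$\|p+V+2u-(b+\ell+1)z\|\le\|p+V+z-(b+\ell)u\|+4\eta.\tag{4}$$

Average (4) over all choices of the points. The right side has mean $\Phi_\ell+4\eta$. For the left side, draw one more distinct point $u'\in Z$. Since $u$ and $u'$ are exchangeable, convexity gives
$$\mathbb E\|p+V+2u-(b+\ell+1)z\|\ge\mathbb E\|p+V+u+u'-(b+\ell+1)z\|=\Phi_{\ell+1}.$$
Thus $\Phi_{\ell+1}\le\Phi_\ell+1/40$. It follows that $\Phi_N<2t+N/40=4t$, contradicting (3). $\square$

**Theorem 3.4.** *For $3\le k\le m$, we have $\mathrm{MED\text{-}C}^*(m,k)=\Omega(k\log(em/k)/\log k)$.*

*Proof.* For $k<8000$, Lemma 3.1 suffices. Otherwise set $t=8\lfloor k/8000\rfloor$ and $\eta=1/160$. Then $k/2000\le t\le k/1000$ and $n\ge m/10\ge100t$.

By Lemmas 3.2 and 3.3, inequality (2) fails. Since $1+640t\le k$ and $n/t\ge100m/k$,
$$d\log k\ge\frac t8\log\frac{100m}k-\log8\ge\frac t8\log\frac{em}k\ge\frac{k}{16000}\log\frac{em}k.\qquad\square$$

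### 3.2 A norm attaining the bound

Assume first that $k\ge k_0$, where $k_0$ is a sufficiently large absolute constant. Set
$$d=\left\lceil\frac{400k\log(em/k)}{\log k}\right\rceil,\quad \mu=k^{-0.45},\quad \Lambda=k^{0.55},\quad \sigma^2=k^{-0.05},\quad L=k^{0.2},\quad r=200L^2.$$
All distances denoted by $\operatorname{dist}$ are Euclidean.

**Lemma 3.5.** *There are $x_1,\dots,x_m\in\mathbb R^d$ with the following properties.*

*(a) $|\langle x_i,x_j\rangle-\mathbf 1[i=j]|\le\mu$ for all $i,j$.*

*(b) $\|y_T\|_2\le\Lambda$ for all $T\in\mathcal C_k$.*

*(c) For all $S,T\in\mathcal C_k$ and all $I\subseteq[m]$ with $|I|\le2r$,*
$$\operatorname{dist}\big(y_T,\operatorname{span}\{y_S,\,x_i:i\in I\}\big)\ge\sigma\operatorname{dist}\big(\mathbf 1_T,\operatorname{span}\{\mathbf 1_S,\,e_i:i\in I\}\big).$$

Gaussian vectors have these properties, as proved in Appendix A.1. The saving of $\log k$ comes from (c), where we allow a polynomially small $\sigma$.

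We next assign a direction $g_T$ to every set. Against the sum $y_T$, this direction will outscore the direction of every substantially different set. Write
$$\rho(S,T)=\min\{|T|,\ |S\triangle T|\}.$$

**Lemma 3.6.** *There are vectors $g_T$, for $T\in\mathcal C_k$, such that $|\langle g_T,x_i\rangle|\le1/10$ for all $i$. Moreover, $R_T:=\langle g_T,y_T\rangle$ is nonnegative, and for all $S,T\in\mathcal C_k$,*
$$R_T-\langle g_S,y_T\rangle\ge8\mu\,\rho(S,T)-\tfrac25.\tag{5}$$

*Proof.* Consider the convex body
$$\mathcal G=\{g:\ \|g\|_2\le L,\ \ |\langle g,x_i\rangle|\le1/10\text{ for all }i\}.$$
Let $g_T$ be the maximizer of $\langle\cdot,y_T\rangle$ over $\mathcal G$ with the least Euclidean norm. Since $0\in\mathcal G$, we have $R_T\ge0$. Let $I_T=\{i:|\langle g_T,x_i\rangle|=1/10\}$.

*Few constraints are active.* Pair $g_T$ with the appropriately signed sum of the $x_i$, $i\in I_T$. By (a),
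$$|I_T|/10\le L\sqrt{|I_T|+\mu|I_T|^2}.$$
As $\mu L^2\le1/200$ for large $k$, this gives $|I_T|\le r$.

We also have
$$g_T\in\operatorname{span}\{y_T,\,x_i:i\in I_T\}.\tag{6}$$
Otherwise, slightly shrinking the component orthogonal to this span would give a shorter maximizer.

*Other directions lose quadratically.* The origin is interior to $\mathcal G$, so the Karush–Kuhn–Tucker conditions give
$$y_T=\lambda g_T+\sum_{i\in I_T}\zeta_ix_i,\qquad\lambda\ge0,\quad \zeta_i\langle g_T,x_i\rangle\ge0,$$
where $\lambda>0$ only if $\|g_T\|_2=L$. For every $g\in\mathcal G$, it follows that
$$\langle g_T-g,y_T\rangle\ge\lambda\langle g_T-g,g_T\rangle\ge\tfrac\lambda2\|g_T-g\|_2^2.\tag{7}$$
The first inequality with $g=0$, together with (b), gives $\lambda L^2\le R_T\le L\Lambda$. Thus $\lambda\le\Lambda/L$.

Put $I=I_S\cup I_T$ and $D=\operatorname{dist}(\mathbf 1_T,\operatorname{span}\{\mathbf 1_S,\,e_i:i\in I\})$. By (6) applied to $S$, the vector
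$$y_T-\lambda(g_T-g_S)=\lambda g_S+\sum_{i\in I_T}\zeta_ix_i$$
lies in $\operatorname{span}\{y_S,\,x_i:i\in I\}$. Property (c) therefore gives $\lambda\|g_T-g_S\|_2\ge\sigma D$. Using (7) and $\lambda\le\Lambda/L$,
$$R_T-\langle g_S,y_T\rangle\ge\frac{L}{2\Lambda}\,\lambda^2\|g_T-g_S\|_2^2\ge\frac{\sigma^2L}{2\Lambda}D^2=\frac{k^{-0.4}}2D^2\ge16\mu D^2.\tag{8}$$

*Estimating $D$.* Let $a,b,c$ count the elements outside $I$ in $T\setminus S$, $T\cap S$ and $S\setminus T$, respectively. Then
$$D^2=\min_{s\in\mathbb R}\big(a+(1-s)^2b+s^2c\big)\ge a+\tfrac12\min\{b,c\}\ge\tfrac12\big(\rho(S,T)-2r\big).$$
So the right side of (8) is at least $8\mu\rho(S,T)-16\mu r$. Finally, $16\mu r=3200k^{-0.05}\le2/5$ for large $k$. $\square$

**Theorem 3.7.** *For $3\le k\le m$, in dimension $O(k\log(em/k)/\log k)$ there are a norm and $m$ points of diameter at most $2$ such that*
$$\|c_S-x_j\|\ge\|c_S-x_i\|+\frac1{2|S|}\qquad(S\in\mathcal C_k,\ i\in S,\ j\notin S).$$

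*Proof.* For $k<k_0$, use Proposition 2.4. For $k\ge k_0$, use the points of Lemma 3.5. We construct one linear functional for each $S\in\mathcal C_k$ and $j\notin S$.

Put $G_s=\langle x_s,x_j\rangle/\|x_j\|_2^2$, and let $\bar G$ be its average over $s\in S$. By (a), $|G_s|\le2\mu$ for $s\ne j$. Define
$$\theta=\frac{1+\langle g_S,x_j\rangle}{1-\bar G}\in(0,2),\qquad f_{S,j}(v)=\langle g_S,v\rangle-\theta\,\frac{\langle x_j,v\rangle}{\|x_j\|_2^2}.$$
For $s\ne j$, substitution gives
$$f_{S,j}(x_s-x_j)=1+\langle g_S,x_s\rangle+\varepsilon_s,\qquad\varepsilon_s:=\theta(\bar G-G_s).\tag{9}$$
Here $|\varepsilon_s|\le8\mu\le1/10$, so the values in (9) lie in $[0.8,1.2]$. Also $\sum_{s\in S}\varepsilon_s=0$. Summing (9) over $S$ gives
$$f_{S,j}(y_S-|S|x_j)=|S|+R_S.\tag{10}$$

We claim that, for every $T\in\mathcal C_k$ and every $i\in T$,
$$\big|f_{S,j}(y_T-|T|x_i)\big|\le|T|+R_T-\tfrac12.\tag{11}$$

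*Case $i\ne j$.* Expand the functional as $\sum_{s\in T\setminus\{i\}}f_{S,j}(x_s-x_i)$. Each term has absolute value at most $0.4$, except for a possible term $s=j$, which has absolute value at most $1.2$. The total is at most $|T|-1/2$.

*Case $i=j$.* The functional is a sum of values from (9), so it is nonnegative. It equals
$$|T|-1+\langle g_S,y_T\rangle-\langle g_S,x_j\rangle+\sum_{s\in T\setminus\{j\}}\varepsilon_s.$$
The last sum is at most $8\mu|T|$. Subtracting $\sum_{s\in S}\varepsilon_s=0$ shows that it is also at most $8\mu|S\triangle T|$. It is therefore at most $8\mu\rho(S,T)$. By (5), the whole expression is at most
$$|T|-1+R_T+\tfrac25+\tfrac1{10}=|T|+R_T-\tfrac12.$$
This proves (11).

Now define
$$\|v\|=\max_{S\in\mathcal C_k,\ j\notin S}|f_{S,j}(v)|.$$
If this seminorm has a kernel, pass to the quotient, which only lowers the dimension. For $i\in S$ and $j\notin S$, (10) and (11) give
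$$\big\|y_S-|S|x_i\big\|+\tfrac12\le|S|+R_S\le\big\|y_S-|S|x_j\big\|.$$
Dividing by $|S|$ gives the stated gap. For $|T|=2$ we have $R_T\le1/5$, so (11) bounds the diameter by $2$. $\square$

Theorems 3.4 and 3.7 prove Theorem 1.1.

### 3.3 Discussion

**Centroids can match free queries.** If $m\le k^{O(1)}$, then $O(k)$ dimensions suffice with centroid queries. This is the order that inner products need with free queries. For $k=m$, all subsets can be retrieved by their centroids in dimension $\Theta(m/\log m)$, whereas inner products need $\Omega(m)$ dimensions.

**No norm removes the dependence on $m$.** For each fixed $k\ge3$, the optimal dimension is $\Theta(\log m)$. The lower bound covers learned norms, nuclear norms, and the Wasserstein-1 distance between histograms on a fixed finite metric space. By Proposition 2.3, this dependence comes entirely from the centroid restriction.

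**The score gap has optimal order.** Swapping $i\in S$ for $j\notin S$ moves the centroid by $\|x_i-x_j\|/|S|$ and must reverse the order of $i$ and $j$. One of the two gaps is therefore at most the diameter divided by $|S|$. Theorem 3.7 is within a factor of $4$ of this limit. Thus allowing arbitrarily small gaps saves only a constant factor in dimension.

## 4 Bounds for Standard Scoring Functions and Implications

### 4.1 Lower bounds

We use the following consequence of Alon's rank theorem, proved in Appendix A.2.

**Lemma 4.1.** *Let $\beta\in\{1,2\}$, and let $\tau\ge2\beta$ be an integer. Let $M$ be a real $n\times n$ matrix with unit diagonal. Suppose that in each row, any $\tau$ or fewer off-diagonal entries have absolute values summing to less than $\beta$. Then*
$$\operatorname{rank}M=\Omega\big(\min\{n,\ \tau^2\log n/\log\tau\}\big).$$

**Theorem 4.2.** *Let $3\le k\le m$. For inner product and cosine similarity,*
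$$\mathrm{MED\text{-}C}(m,k;s)=\Omega\big(\min\{m,\ k^2\log m/\log k\}\big).$$

*Proof.* We may assume $m\ge4$. Both scores rank element $i$ by $\langle h_i,y_S\rangle$, where $h_i=x_i$ or $h_i=x_i/\|x_i\|_2$. Form $n=\lfloor m/2\rfloor$ disjoint pairs $(i_a,j_a)$. Put
$$F_a=h_{i_a}-h_{j_a},\qquad M_{ab}=\langle F_a,x_{i_b}-x_{j_b}\rangle.$$
Then $\operatorname{rank}M\le d$.

Fix $a$ and a set $T$ of at most $k-1$ other pairs. Let $U$ contain, from each pair in $T$, an element with the smaller inner product with $F_a$. Let $U'$ contain the other elements of these pairs. The queries $U\cup\{i_a\}$ and $U'\cup\{j_a\}$ give
$$\langle F_a,x_{i_a}+y_U\rangle>0>\langle F_a,x_{j_a}+y_{U'}\rangle.$$
Subtracting gives $M_{aa}>\sum_{b\in T}|M_{ab}|$. Normalize the rows and apply Lemma 4.1 with $\beta=1$ and $\tau=k-1$. $\square$

The same bound holds for norms that are both smooth and uniformly convex. For $K\ge1$ and $\delta>0$, call a norm *$(K,\delta)$-regular* if
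$$\|a+b\|^2+\|a-b\|^2\le2\|a\|^2+2K\|b\|^2\quad\text{for all }a,b,\tag{12}$$
$$\frac{\|a\|^2+\|b\|^2}2-\Big\|\frac{a+b}2\Big\|^2\ge\delta\quad\text{whenever }\|a\|,\|b\|\le1\text{ and }\|a-b\|\ge\tfrac1{10}.\tag{13}$$
For $2\le p<\infty$, the $\ell_p$ and Schatten-$p$ norms satisfy (12) with $K=p-1$. Their uniform convexity gives (13) with $\delta$ depending only on $p$ [Ball et al., 1994].

**Theorem 4.3.** *Let $3\le k\le m$. If (1) holds for a $(K,\delta)$-regular norm on $\mathbb R^d$, then*
$$d=\Omega_{K,\delta}\big(\min\{m,\ k^2\log m/\log k\}\big).$$

The proof is in Appendix A.3. It shows that a short linear relation among the points can be rounded to a query that violates (1).

### 4.2 Implications

**Corollary 4.4.** *Fix $A\ge1$. For inner product, cosine similarity, and Euclidean distance, and for $3\le k\le m\le k^A$,*
$$\mathrm{MED\text{-}C}(m,k;s)=\Theta_A(\min\{m,k^2\}).$$

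*Proof.* The lower bound follows from Theorems 4.2 and 4.3. An orthonormal basis gives the upper bound $m$.

For the bound $O_A(k^2)$, use the construction of Kautz & Singleton [1964]. Let $h=\lceil A\rceil$, and choose a prime $q\in[kh,2kh]$. Represent $m$ distinct polynomials over $\mathbb F_q$ of degree less than $h$ by the indicator vectors of their graphs in $\mathbb R^{q^2}$.

A member of $S$ has inner product at least $q$ with $y_S$, and a nonmember has at most $k(h-1)<q$. All the vectors have equal length, so the three scores give the same ranking. $\square$

For example, when $m=k^2$, the three standard scores need dimension $\Theta(m)$, while the best norm needs $\Theta(\sqrt m)$. For all $m\ge k^2$, the $O(k^2\log m)$ bound of Wang et al. [2026] is within a factor of $O(\log k)$ of optimal for their three scores.

## 5 Conclusion and Future Work

The dimension of centroid retrieval in the best norm is $\Theta(k\log(em/k)/\log k)$ throughout the range $3\le k\le m$. Comparing scores can therefore reach $O(k\log m)$ and go below it, but only if the standard scoring functions are replaced.

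The optimal norm is an existence result. We know no efficient way to evaluate it, and our constants are very large. The norm of Proposition 2.4 can be evaluated by a linear program of size polynomial in $m$, but loses a factor of $\log k$. It is open whether the optimal rate can be reached with a norm that is cheap to evaluate.

For the standard scores, a gap of at most $O(\log k)$ remains when $m$ is superpolynomial in $k$. We also leave open the best norm for $k=2$, and the orders for $\ell_p$ with $p<2$ or $p=\infty$.

# Supplementary Material

## A Additional Proofs

### A.1 Proof of Lemma 3.5

Draw the columns $x_i$ of $X$ independently from $\mathcal N(0,I_d/d)$. The number of subsets of $[m]$ of size at most $k$ is at most
$$(em/k)^k\le k^{d/400}.$$
We use the standard Chernoff bound $(ae^{1-a})^{\nu/2}$. It bounds $\Pr[\chi^2_\nu\ge a\nu]$ for $a>1$ and $\Pr[\chi^2_\nu\le a\nu]$ for $a<1$.

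(a) By Bernstein's inequality, the failure probability is at most $2m^2e^{-c_1\mu^2d}$, for an absolute constant $c_1>0$. Since $\log m\le2\log k\cdot\log(em/k)$,
$$\mu^2d\ge\frac{200k^{0.1}}{\log^2k}\log m.$$
The failure probability tends to zero as $k\to\infty$, uniformly in $m\ge k$.

(b) The variable $\|y_T\|_2^2$ has the law of $|T|\chi_d^2/d$. Taking $a=k^{0.1}$ shows that it exceeds $\Lambda^2$ with probability at most $k^{-d}$ for large $k$. The union bound over $T$ is at most $k^{-399d/400}$.

(c) Fix $S,T,I$, and let $E=\operatorname{span}\{\mathbf 1_S,\,e_i:i\in I\}$. Let $h$ be the component of $\mathbf 1_T$ orthogonal to $E$. There is nothing to prove if $h=0$.

Otherwise, the Gaussian vector $Xh$ is independent of the restriction of $X$ to $E$. Conditional on that restriction,
$$\operatorname{dist}(y_T,XE)^2\sim\|h\|_2^2\,\chi^2_\nu/d,\qquad\nu\ge d-2r-1\ge d/2.$$
For large $k$, the failure probability is at most
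$$\Pr[\chi_\nu^2\le2\sigma^2\nu]\le(2e\sigma^2)^{d/4}\le k^{-d/100}.$$
Since $2r\le k$, there are at most $k^{3d/400}$ triples. The union bound is at most $k^{-d/400}$.

For large $k$, the three failure probabilities sum to less than $1$. $\square$

### A.2 Proof of Lemma 4.1

Each row has fewer than $\tau$ off-diagonal entries of absolute value at least $\beta/\tau$. Their squares sum to at most $\beta^2$. Thus $\|M\|_F^2\le n(5+4n/\tau^2)$, and
$$\operatorname{rank}M\ge\frac{(\operatorname{tr}M)^2}{\|M\|_F^2}\ge\frac{\min\{n,\tau^2\}}9.$$
This proves the lemma for $n\le\tau^6$.

For larger $n$, we pass to a submatrix, as do Garg et al. [2026]. Join distinct indices $a,b$ if $|M_{ab}|$ or $|M_{ba}|$ is at least $\beta/\tau$. This graph has average degree at most $2\tau-2$. By Turán's theorem, it has an independent set of size
$$n'\ge n/(2\tau)>\max\{\sqrt n,\ 4\tau^2\}.$$
In the corresponding principal submatrix, all off-diagonal entries have absolute value below some $\epsilon\in[1/(2\tau),\beta/\tau)$.

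Theorem 9.3 of Alon [2003] states that an $n'\times n'$ real matrix with unit diagonal and off-diagonal entries bounded by $\epsilon$ in absolute value, where $1/\sqrt{n'}<\epsilon<1/2$, has rank $\Omega(\log n'/(\epsilon^2\log(1/\epsilon)))$. Here this is $\Omega(\tau^2\log n/\log\tau)$. $\square$

### A.3 Proof of Theorem 4.3

Scale the points to diameter $1$, and take $X'$ from Lemma 3.1. That lemma covers bounded $k$, so assume that $k$ is large in terms of $K$ and $\delta$. We may also assume $\delta\le1/2$. Put
$$t=\lfloor k/4\rfloor,\qquad\tau=\lfloor\delta t/(2K)\rfloor\ge4.$$
Reserve $t$ points of $X'$. From the rest, form $n\ge m/10$ disjoint pairs $(i_a,j_a)$, and set $v_a=x_{i_a}-x_{j_a}$.

We claim that, for every $a$,
$$2v_a\notin\Big\{\sum_{b\ne a}w_bv_b:\ |w_b|\le1,\ \sum_{b\neq a}|w_b|\le\tau\Big\}.\tag{14}$$
Given (14), strict separation provides a linear functional $F_a$ with $F_a(v_a)=1$ such that any $\tau$ or fewer of the numbers $|F_a(v_b)|$, $b\ne a$, sum to less than $2$. The matrix $M_{ab}=F_a(v_b)$ has rank at most $d$. Lemma 4.1 with $\beta=2$ then proves the theorem.

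Suppose that (14) fails for some $a$ and weights $w_b$. Write $i=i_a$, $j=j_a$ and $v=v_a$. We round the weights at random, in the manner of Maurey's empirical method.

Start with each pair $b\ne a$ as a group of weight $|w_b|$. Merge two groups whenever their total weight is at most $1$. At the end, at most one group has weight at most $1/2$. Hence there are $q\le2\tau<t$ groups.

Form $U^+$ by choosing one element independently from each group. For each pair $b$ in the group, with probability $|w_b|$ choose $i_b$ if $w_b>0$ and $j_b$ otherwise. With the remaining probability, choose a fixed element of the group. Form $U^-$ by interchanging the roles of $i_b$ and $j_b$, keeping the same fixed elements. Then $\mathbb Ey_{U^+}-\mathbb Ey_{U^-}=2v$.

Add the same $t-q-1$ reserved points to $U^+\cup\{j\}$ and to $U^-\cup\{i\}$. This gives random $t$-sets $Q^+$ and $Q^-$. Their mean sums $y^\pm=\mathbb Ey_{Q^\pm}$ satisfy $y^+-y^-=v$.

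Let $\xi$ be one of the random choices, and let $\xi'$ be an independent copy. Jensen's inequality and (12) give, for every vector $z$,
$$\|z\|^2\le\mathbb E\|z+\xi-\mathbb E\xi\|^2\le\mathbb E\|z+\xi-\xi'\|^2\le\|z\|^2+K.$$
Applying this to the $q$ choices in turn shows that, for every vector $z$,
$$\|y^\pm-z\|^2\le\mathbb E\|y_{Q^\pm}-z\|^2\le\|y^\pm-z\|^2+Kq.$$

Define the convex function $\phi(s)=\|y^--tx_j+sv\|^2$. The query $Q^-$ contains $i$ and not $j$, while $Q^+$ contains $j$ and not $i$. Squaring and averaging (1) gives
$$\phi(-t)\le\phi(0)+Kq,\qquad\phi(1)\le\phi(1-t)+Kq.$$
Add these inequalities and compare slopes:
$$2Kq\ge[\phi(1)-\phi(0)]-[\phi(1-t)-\phi(-t)]\ge\frac2t\big[\phi(0)+\phi(-t)-2\phi(-t/2)\big]\ge4\delta t.$$
The last step applies (13) to $y^-/t-x_j$ and $y^-/t-x_i$. These vectors have norm at most $1$ and differ by $v$, whose norm exceeds $1/10$.

But $2Kq\le4K\tau\le2\delta t$. This contradiction proves (14). $\square$
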